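# Bicriteria k-MST Is as Hard as Lagrangian-Preserving Prize-Collecting Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-MST algorithm of Blum, Ravi and Vempala rests on a bicriteria guarantee: a rooted tree on $p\ge\alpha k$ vertices of cost at most $\frac{2}{1-\alpha}\cdot\frac{pL}{k}$, where $L$ is the cost of the $k$-MST. We identify how far the constant 2 can be lowered in polynomial time, if it is to serve for all $\alpha$. Its infimum is exactly $\rho^*$, the threshold for Lagrangian multiplier preserving approximation of the prize-collecting Steiner tree problem.

The lower bound holds even if the tree is required only to have $p\ge2$ vertices. An algorithm that achieves cost $\rho pL/k$ under this requirement yields a Lagrangian multiplier preserving $(\rho+\epsilon)$-approximation, and hence a $(\rho+\epsilon)$-approximation for Steiner tree. The reduction nests a graph inside itself to constant depth. For each fixed $\alpha$ the lower bound is tight to within a factor $1/(1-\alpha^2/4)$.

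## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with non-negative rational edge costs $c$ and a root $r$. A tree is *rooted* if it contains $r$. For $2\le k\le n$, let $L$ be the least cost of a rooted tree on $k$ vertices. Blum, Ravi and Vempala [3] approximate this $k$-MST in two steps. They first find a tree on $p\ge\alpha k$ vertices whose cost per vertex is at most $2/(1-\alpha)$ times $L/k$. They then complete it to a tree on $k$ vertices of cost at most $17L$.

The first step appears to ask for much less than a Steiner tree algorithm must deliver. It may keep the easy part of an instance and ignore the rest, and for small $\alpha$ it may ignore almost everything. We show that it is nevertheless at least as hard as the Steiner tree problem, with no loss in the ratio. As $\alpha\to0$ it becomes equivalent to a strong form of the prize-collecting problem.

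In that problem each vertex has a prize $\pi_v\ge0$, and we may take $\pi_r=0$. For $\sigma\ge1$, an algorithm is *Lagrangian multiplier preserving* with ratio $\sigma$, or $\sigma$-LMP, if it returns a rooted tree $T$ such that
$$c(T)+\sigma\,\pi(V\setminus T)\le\sigma\big(c(O)+\pi(V\setminus O)\big)$$
for every rooted tree $O$. Equivalently,
$$\pi(T)-c(T)/\sigma\ \ge\ \pi(O)-c(O).\tag{1}$$

All algorithms in this paper are deterministic and run in polynomial time. Let $\rho^*$ be the infimum of the achievable LMP ratios, and $\tau^*$ the infimum of the achievable ratios for Steiner tree. Putting very large prizes on the terminals shows that $\tau^*\le\rho^*$.

### Previous work

The algorithm of Goemans and Williamson [10], which is the subroutine used in [3], is 2-LMP. The role of this property in $k$-MST algorithms was explained by Chudak, Roughgarden and Williamson [5]. The ratio 17 was lowered to 3 by Garg [7], to $2+\epsilon$ by Arora and Karakostas [2], and to 2 by Garg [8]. Recently Gholami et al. [9] proved $\rho^*\le2\sqrt2-1$ and derived a 1.94281-approximation for the $k$-MST.

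For Steiner tree, Li et al. [15] proved $\tau^*\le1.288$. Chlebík and Chlebíková [4] proved $\tau^*\ge96/95$ unless P = NP. Their bound passes to the $k$-MST by the reduction of Ravi et al. [16]. That reduction needs the output to reach every terminal, so it does not apply to bicriteria algorithms.

With weights on the vertices, finding the rooted tree of largest weight per unit cost is the *maximum density subtree* problem. It is strongly NP-hard [14], and Hermans, Leus and Matuschke [11] approximate it using the algorithm of [10]. Both [3] and [11] derive a bound on cost per vertex from a prize-collecting algorithm. We know of no earlier lossless reduction in the opposite direction.

### Main result

A *$\rho$-ratio algorithm* is given $G$, $r$ and $k$, and returns a rooted tree on some number $p\ge2$ of vertices with cost at most $\rho pL/k$.

**Theorem 1** *Let $\rho\ge1$ be a constant. If there is a $\rho$-ratio algorithm, then for every fixed $\epsilon>0$ there is a $(\rho+\epsilon)$-LMP algorithm for the prize-collecting Steiner tree problem. In particular, there is no $\rho$-ratio algorithm with $\rho<96/95$ unless P = NP.*

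The reduction produces general graphs with $n^{O(\log(1/\epsilon))}$ vertices. It also applies to unrooted bicriteria algorithms and to the maximum density subtree problem (see Section 3.3).

For fixed $0<\alpha<1$, let $\rho(\alpha)$ be the infimum of those $\rho$ for which some algorithm returns a rooted tree on $p\ge\alpha k$ vertices of cost at most $\rho pL/k$. Let $\rho_{\rm MST}$ be the infimum of the achievable ratios for the rooted $k$-MST itself.

**Theorem 2** *For every $0<\alpha<1$,*
$$\rho^*\le\rho(\alpha)\le\frac{\rho^*}{1-\alpha^2/4}.$$
*Moreover, $\rho^*\le\rho_{\rm MST}\le\frac43\rho^*$.*

So the 2 in the factor $2/(1-\alpha)$ can be replaced, for all $\alpha$, by any constant above $\rho^*$ and by none below it. For $\alpha=1/2$, the value with which the completion in [3] starts, the two bounds differ by a factor $16/15$.

The completion in [3] has one other ingredient, an *$(a,b)$-tree approximator*. Its input includes numbers $\epsilon$ and $L$ such that some rooted tree of cost at most $L$ misses at most $\epsilon n$ vertices. It returns a rooted tree of cost at most $bL$ that misses at most $a\epsilon n$ vertices. Our lemmas also give the limit of this ingredient as $a$ grows.

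**Theorem 3** *For every fixed $a>1$, the infimum of those $b$ for which an $(a,b)$-tree approximator exists lies between $\tau^*$ and $\frac{a+1}{a-1}\tau^*$.*

These theorems relate thresholds to one another. We do not determine the numerical value of $\rho^*$, or whether it equals $\tau^*$ or $\rho_{\rm MST}$.

Section 2 describes the reduction behind Theorem 1, and Section 3 analyzes it. Section 4 proves Theorems 2 and 3.

## 2 Reduction

We are given a prize-collecting instance, scaled so that all costs and prizes are integers. Fix a rational $\sigma$ with $\rho<\sigma\le\rho+\epsilon$. The *worth* of a tree is its prize minus its cost. Its *value* is its prize minus $1/\sigma$ times its cost. By (1), we must find a rooted tree whose value is at least the largest worth.

### 2.1 Overview

Suppose that the largest worth is $W$. A natural first attempt is to join a new root to $r$ by an edge of cost $\sigma W$. Any tree that uses this edge and pays at most $\sigma$ per unit of prize then contains a tree of value at least $W$. However, the new edge also spoils the ratio of the optimal tree. A ratio algorithm is therefore under no obligation to find such a tree.

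We make the new edge negligible by nesting. To an optimal solution, a prize $\pi_v$ is as good as a copy of the whole instance, scaled by $\pi_v/W$ and hung from $v$. To an algorithm that cannot find value above $W$, the copy is no better than the prize. Replacing every prize by such a copy leaves the optimal worth at $W$, but increases both the cost and the prize of the optimal tree. After enough rounds the new edge is a tiny part of its cost.

Two ideas here have precedents. Feigenbaum, Papadimitriou and Shenker [6] showed that the largest worth is hard to approximate, and an expensive edge at the root is the familiar way to cancel worth. Composing an instance with itself is in the spirit of the self-improvement of longest path algorithms by Karger, Motwani and Ramkumar [12].

One obstacle remains. If the optimal tree $O$ has much more prize than cost, each round enlarges it only slightly, and constant depth is not enough. We therefore first find a set $U$ that lies inside some optimal tree $O$ and carries all but $2c(O)$ of its prize. The prizes on $U$ can then be lowered safely. This is done with the growth process of [10, 3].

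### 2.2 Description

**The growth process.** Each vertex has a potential $q_v\ge0$, with $q_r=0$. The process keeps a partition of $V$ into clusters, initially singletons. Each cluster $S$ that ever occurs has a variable $y_S$, initially zero. Put
$$\operatorname{rem}(Z)=q(Z)-\sum_{S\subseteq Z}y_S,\qquad d(v)=\sum_{S\ni v}y_S .$$

A current cluster $Z$ is *active* if $r\notin Z$ and $\operatorname{rem}(Z)>0$. As time passes, $y_Z$ increases at unit rate for every active $Z$. When an edge $uv$ between two clusters satisfies $d(u)+d(v)=c_{uv}$, the two are merged. Simultaneous merges are made one at a time. Whenever a cluster without $r$ has $\operatorname{rem}(Z)=0$, all its vertices are *labeled*, permanently.

We stop when no cluster is active, which happens after $O(n)$ events. Let $U$ be the set of unlabeled vertices. It contains $r$ and lies in the final cluster of $r$. For each edge $e$, the variables of the clusters that $e$ leaves sum to at most $c_e$.

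**Lowering the prizes.** Run the process with $q=\pi/2$. Take a minimum spanning tree of $U$ in the shortest-path metric, and root it at $r$. For $v\in U\setminus\{r\}$, let $\pi'_v$ be the distance from $v$ to its parent. For all other vertices let $\pi'_v=\pi_v$. These prizes are again integers.

**The nested graph.** Given an integer target $W\ge1$, define rooted graphs $H_0,H_1,\dots$ with costs and prizes as follows.

- $H_0$ is a single vertex of prize $W$.
- $H_{j+1}$ starts as a copy of $G$, with root $r$ and no prizes. For every $v$ with $\pi'_v>0$, take a copy of $H_j$ with all costs and prizes multiplied by $\pi'_v/W$, and identify its root with $v$.

Thus $H_1$ is $G$ with prizes $\pi'$, and $H_j$ has at most $n^j$ vertices. Fix a rational $\delta\in(0,1)$ and then an integer $h$ such that
$$\rho(1+2\delta)\Big(\frac1\sigma+\delta\Big)\le1,\qquad \Big(\frac43\Big)^h>\frac\sigma\delta.\tag{2}$$
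For $\sigma\ge\rho+\epsilon/2$ and small $\epsilon$, we can take $\delta=\Theta(\epsilon)$ and $h=O(\log(1/\epsilon))$.

**Replacing prizes by vertices.** Given a number $B>0$, form a graph $G_B$ from $H_h$. Add a new root $r^*$, joined to the old root by an edge of cost $\delta B$. Let $N$ be the number of vertices so far, and put $u=\delta^2B/N$. To each vertex of $H_h$, of prize $w$ say, attach $\lfloor\min(w,B)/u\rfloor$ new leaves by edges of cost zero. Each vertex receives at most $N/\delta^2$ leaves.

Figure 1 puts these steps together.

```
1  Compute U and the prizes π'.
2  lo ← 0;  hi ← π'(V) + 1;  T ← {r}.
3  While hi > lo + 1
4     W ← ⌊(lo + hi)/2⌋.  Build H_h for the target W.
5     For each B = 1, 2, 4, ... up to 2·π'(V)^h, and each k ≥ 2
6        Run the ratio algorithm on (G_B, r*, k).
7        Keep the part of its output that lies in H_h.
8     If a tree kept for this W has value more than W
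9        Convert it by Lemma 5 into a tree T of G;  lo ← W.
10    else hi ← W.
11 Add to T a shortest path from each vertex of U \ T to its parent.
12 Output a spanning tree of the result.
```

Figure 1: An LMP algorithm built from a ratio algorithm.

## 3 Analysis

### 3.1 Lowering the prizes

The first two lemmas hold for arbitrary potentials. Lemma 1 is Theorem 5 of [3] with unequal potentials, and we include its proof for completeness.

**Lemma 1** *Every rooted tree $O$ satisfies $q(O\setminus U)\le c(O)$.*

*Proof.* The labeled vertices are partitioned by the maximal clusters $D$ that omit $r$ and ran out of potential. The variables of the clusters inside such a $D$ sum to $q(D)$. The maximal clusters inside $D$ that miss $O$ are disjoint, and each spent at most its own potential. Hence the clusters inside $D$ that meet $O$ have variables summing to at least $q(D\cap O)$.

Each of these clusters omits $r$, so an edge of $O$ leaves it. Summed over all $D$, their variables therefore total at most $c(O)$. ∎

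The next lemma says that $U$ can be attached to any rooted tree using only the potential outside that tree. The case $O=\{r\}$ corresponds to Theorem 4 of [3]. Archer et al. [1] use a bound of the same kind to extend an optimal tree to the vertices selected by the growth process.

**Lemma 2** *For every rooted tree $O$ there is a rooted tree $O'$, containing $U$ and the vertices of $O$, with $c(O')\le c(O)+2q(O'\setminus O)$.*

*Proof.* Consider a time $t$, a current cluster $Z$, and a list $v_1,\dots,v_j$ of vertices of $Z$. The list may be empty and may contain repetitions. For a subgraph $Q$ of $G[Z]$ write
$$\Phi(Q)=c(Q)+\sum_{i=1}^j\big(d(v_i)-t\big).$$
Call $Q$ *complete* if it contains the listed vertices and all currently unlabeled vertices of $Z$. We show that the following two statements hold throughout the process.

(i) If $Z$ meets $O$, there is a complete $Q$, each of whose components meets $O$, with
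$$\Phi(Q)\le2q(Q\setminus O).$$

(ii) Suppose $Z$ misses $O$, and either $j\ge2$, or $j=1$ and $Z$ is active. Then there is a complete connected $Q$ with
$$\Phi(Q)\le2q(Q)-2\operatorname{rem}(Z)-2t.$$

Initially both hold with $Q=Z$.

Let time advance by $\xi$ with no event. If $Z$ is active, neither side of either inequality changes. If $Z$ is inactive, $\Phi$ falls by $j\xi$. The right side of (i) is then unchanged, and that of (ii) falls by $2\xi\le j\xi$. When a cluster runs out of potential, the statements about it only become weaker.

Now let $Z_1$ and $Z_2$ merge into $Z$ along an edge $x_1x_2$ with $x_i\in Z_i$. Divide the given list between the two sides. Call a side *idle* if it misses $O$, is inactive, and receives no listed vertex. There are three cases.

1. One side is idle. It has no unlabeled vertex and no remaining potential, so the subgraph for the other side serves for $Z$.

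2. Both sides meet $O$. The union of their two subgraphs satisfies (i).

3. Neither side is idle, and at least one misses $O$. Append $x_i$ to the list of $Z_i$. Then (i) or (ii) applies to each side and gives a subgraph $Q_i$. Let $Q$ consist of $Q_1$, $Q_2$ and the edge $x_1x_2$. This edge costs $d(x_1)+d(x_2)$, so
$$\Phi(Q)=\Phi(Q_1)+\Phi(Q_2)+2t,$$
where each term uses its own list. If both sides miss $O$, adding their inequalities gives (ii). If exactly one misses $O$, its term $-2t$ cancels the $2t$ above. Its subgraph is joined to a component that meets $O$, so we obtain (i).

At the end, apply (i) to the cluster of $r$ with the empty list. Then $O\cup Q$ is connected and contains $U$, and $c(Q)\le2q(Q\setminus O)$. Let $O'$ be a spanning tree of $O\cup Q$. ∎

**Lemma 3** *There is a rooted tree $O$, of largest worth under $\pi$, with $\pi'(O)\le4c(O)$ and the following property. If a rooted tree $T$ satisfies*
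$$\pi'(T)-c(T)/\sigma\ge\pi'(O)-c(O),\tag{3}$$
*then lines 11–12 turn $T$ into a tree that satisfies (1).*

*Proof.* Since $q=\pi/2$, the extension in Lemma 2 does not decrease worth. So some tree $O$ of largest worth contains $U$. Lemma 1 gives $\pi'(O\setminus U)=\pi(O\setminus U)\le2c(O)$. Doubling $O$ and shortcutting shows that the minimum spanning tree of $U$ costs at most $2c(O)$. Thus $\pi'(U)\le2c(O)$, and $\pi'(O)\le4c(O)$.

Following parents from any vertex of $U$ leads to $r$. Hence line 11 produces a connected graph containing $U$, at an extra cost of at most $\pi'(U\setminus T)$. The prizes $\pi$ and $\pi'$ agree outside $U$, so the output $T'$ satisfies
$$\begin{aligned}
c(T')/\sigma+\pi(V\setminus T')&\le c(T)/\sigma+\pi'(U\setminus T)+\pi'\big(V\setminus(U\cup T)\big)\\
&=c(T)/\sigma+\pi'(V\setminus T)\\
&\le c(O)+\pi'(V\setminus O)\\
&=c(O)+\pi(V\setminus O).
\end{aligned}$$
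The second inequality is (3). ∎

Fix this tree $O$, and let $W^*=\pi'(O)-c(O)$. This is an integer. It remains to find a tree of value at least $W^*$ under $\pi'$.

### 3.2 The nested graph

**Lemma 4** *If $1\le W\le W^*$, then $H_h$ has a rooted tree of cost at most its prize $P$, where $(4/3)^hW\le P\le\pi'(V)^h$.*

*Proof.* Let $g=\pi'(O)/W$. Lemma 3 gives $W\le W^*\le\frac34\pi'(O)$, so $g\ge4/3$.

Put $O_0=H_0$. Let $O_{j+1}$ consist of $O$ together with the scaled tree $O_j$ in each copy of $H_j$ that hangs from a vertex of $O$. The scale factors of these copies sum to $g$. Hence $O_j$ has prize $g^jW$. If $O_j$ has worth at least $W$, then $O_{j+1}$ has worth at least $gW-c(O)=W^*\ge W$. By induction $O_h$ has positive worth, and $P=g^hW$ lies in the stated range. ∎

**Lemma 5** *Given a rooted tree of $H_j$ with value more than $W$, we can find in polynomial time a rooted tree of $G$ with value more than $W$ under $\pi'$.*

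*Proof.* We use induction on $j$. There is no such tree in $H_0$.

For $j\ge1$, each copy of $H_{j-1}$ meets the top copy of $G$ in a single vertex. So the given tree splits into a rooted tree $T$ of $G$ and rooted trees in the copies that hang from $T$. Suppose the tree in the copy at some $v$ has value more than $\pi'_v$. Undoing the scaling gives a tree of value more than $W$ in $H_{j-1}$, and we recurse. If there is no such $v$, the value of the given tree is at most $\pi'(T)-c(T)/\sigma$, and we return $T$. ∎

### 3.3 Calling the ratio algorithm

**Lemma 6** *If $1\le W\le W^*$, then the test in line 8 succeeds.*

*Proof.* Take the tree of Lemma 4, and let $B$ be the power of 2 with $P\le B<2P$. Add to the tree the root $r^*$ and all new leaves at its vertices. Let $k$ be the number of vertices in the result.

Each vertex of the original tree has prize $w\le P\le B$, and contributes $1+\lfloor w/u\rfloor\ge w/u$ vertices. So $k-1\ge P/u$. The cost is at most $P+\delta B\le(1+2\delta)P$. In this call, therefore, $L/k\le(1+2\delta)u$. The ratio algorithm returns a rooted tree on $p\ge2$ vertices whose cost $X$ satisfies
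$$X\le\rho(1+2\delta)\,pu.\tag{4}$$

This tree contains the only edge at $r^*$, so $X\ge\delta B$. Let $Y$ be the prize of its part in $H_h$. It can contain a new leaf only if it contains that leaf's neighbor, so $p\le N+Y/u$. Hence
$$pu\le\delta^2B+Y\le\delta X+Y.$$
If $Y<X/\sigma$, then (4) and (2) give $X<X$. Thus $Y\ge X/\sigma$, and the part in $H_h$ has value
$$Y-\frac{X-\delta B}{\sigma}\ \ge\ \frac{\delta B}{\sigma}\ \ge\ \frac\delta\sigma\Big(\frac43\Big)^hW\ >\ W.$$
∎

*Proof of Theorem 1.* By Lemma 5, the tree $T$ in Figure 1 always has value at least $lo$ under $\pi'$. By Lemma 6, we always have $hi>W^*$. The loop ends with $hi=lo+1$, so $lo\ge W^*$ and (3) holds. Lemma 3 shows that the output satisfies (1).

Since $h$ and $\delta$ are constants, the graphs, the bit lengths and the number of calls are all polynomially bounded. The last assertion of the theorem follows from $\tau^*\le\rho^*$ and [4]. ∎

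**Two variants.** Suppose we have instead an *unrooted* algorithm that returns $p\ge\alpha k$ vertices at cost at most $\rho pL/k$, for a fixed $\alpha>0$. Here $L$ is the unrooted optimum, as in Theorem 3 of [3]. Glue $s>|V(G_B)|/\alpha$ copies of $G_B$ at $r^*$, and ask for $s(k-1)+1$ vertices. The optimal cost per vertex is still at most $(1+2\delta)u$. The output is too large to fit in one copy, so it contains $r^*$. By averaging, its part in some copy has at least two vertices and satisfies (4). The rest of the proof is unchanged.

A $\rho$-approximation for the maximum density subtree problem can be run directly on $H_h$ with the edge to $r^*$ added. It gives $X\le\rho(1+2\delta)Y$, and so again $Y\ge X/\sigma$. The conclusions of Theorem 1 therefore hold for both kinds of algorithm.

## 4 Completion

We now show that the lower bound is nearly attained. The method is assembled from known parts. We combine two trees as in Garg [7], after guessing a few vertices as in Arora and Karakostas [2]. The calculation that gives $4/3$ follows Könemann, Parekh and Segev [13] on partial covering problems.

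*Proof of Theorem 2.* A $k$-MST algorithm is a ratio algorithm. So is a bicriteria algorithm when $k>1/\alpha$, and smaller $k$ can be solved exactly by enumeration. Theorem 1 therefore gives both lower bounds.

For the upper bounds, take a $\sigma$-LMP algorithm and a small constant $\eta>0$. We set $\alpha=1$ when treating the $k$-MST. If $k\le1/\eta$ or $L=0$, we solve the instance exactly. Otherwise, by increasing $\alpha$ by at most $\eta$, we may assume that $\alpha k$ is an integer.

We make two guesses, try all possibilities, and keep the best feasible output. First, the optimum is known to within a factor $k$ [3, Section 3.3]. So we can guess an upper bound within a factor $1+\eta$ of it, which we continue to call $L$.

Second, let $T^*$ be an optimal tree on exactly $k$ vertices. Guess a maximal set $A$ of its vertices that contains $r$ and has pairwise distances greater than $\eta^2L$. A closed walk of length at most $2L$ visits $A$, so $|A|\le2/\eta^2$. Call a vertex *near* if it is within distance $\eta^2L$ of $A$. Let $s(T)$ be the number of near vertices of a tree $T$, divided by $k$. Then $s(T^*)=1$.

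For $x\ge0$, give every near vertex the prize $xL/k$. Give each vertex of $A$ an additional prize greater than $L+xLn/k$. By (1) with $O=T^*$, the tree $T$ returned by the LMP algorithm contains $A$ and satisfies
$$c(T)\le\sigma L\big(1+x(s(T)-1)\big).\tag{5}$$

Start with $x=0$ for the $k$-MST, and with $x=1$ for the bicriteria problem. If $s(T)\ge\alpha$, then (5) gives ratio $\sigma$ and we are done. Otherwise, note that at $x=k+1$ inequality (5) forces $s(T)\ge1$. Bisection then finds two values, $x$ and one at most $\eta/n$ above it, whose trees $T_1,T_2$ have sizes $s_1<\alpha\le s_2$. Put
$$\gamma_i=1+x(s_i-1),\qquad\lambda=\frac{\alpha-s_1}{s_2-s_1}.$$
Then $c(T_1)\le\sigma L\gamma_1$ and $c(T_2)\le\sigma L(\gamma_2+\eta)$. In particular $\gamma_1\ge0$. We also have
$$\lambda^2\gamma_2+(1-\lambda)(\gamma_1+\lambda\gamma_2)=(1-\lambda)\gamma_1+\lambda\gamma_2=1-x(1-\alpha).\tag{6}$$

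We build a third tree by giving $T_1$ the $m=(\alpha-s_1)k$ near vertices it lacks. Mark the near vertices of $T_2\setminus T_1$; there are at least $m/\lambda$ of them. Let $g=\lceil\eta m\rceil$. Partition the marked vertices into groups spanned by edge-disjoint subtrees of $T_2$, with sizes between $g$ and $2g-1$, except possibly for one smaller group. For $g=1$ use singletons. Otherwise work upward from the leaves, pooling the remainders at each vertex and setting a group aside whenever it reaches size $g$.

Select groups in increasing order of cost per marked vertex until at least $m$ vertices are selected. At most $(1+2\eta)m$ are selected, so their subtrees cost at most $(1+2\eta)\lambda c(T_2)$. There are at most $1/\eta+2$ selected groups, and each can be joined to $A\subseteq T_1$ at cost at most $\eta^2L$. Since (6) implies $\lambda\gamma_2\le1$, we obtain a rooted tree $T_3$ on at least $\alpha k$ vertices with
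$$c(T_3)\le\sigma L\big(\gamma_1+\lambda\gamma_2+O(\eta)\big).$$

For the $k$-MST, (6) with $\alpha=1$ gives
$$\min(\gamma_2,\ \gamma_1+\lambda\gamma_2)\le\frac1{1-\lambda+\lambda^2}\le\frac43.$$
We take the cheaper of $T_2$ and $T_3$, and delete non-root leaves until $k$ vertices remain.

For the bicriteria problem, define $\theta$ by $1+\theta=1/(1-\alpha^2/4)$, and recall that $x\ge1$. We claim that
$$\gamma_2\le(1+\theta)s_2\qquad\text{or}\qquad\gamma_1+\lambda\gamma_2\le(1+\theta)\alpha.$$
Suppose both fail. The first failure says $(x-1)(s_2-1)>\theta s_2$, so $s_2>1$ and $x>1+\theta$. The right side of (6) is therefore at most $(1+\theta)\alpha-\theta$.

On the other hand, $\alpha=(1-\lambda)s_1+\lambda s_2\ge(1-\lambda)s_1+\lambda$. By the inequality of arithmetic and geometric means, $\lambda(1-\lambda)s_1\le\alpha^2/4$. So the left side of (6) is greater than
$$(1+\theta)\big(\lambda^2s_2+(1-\lambda)\alpha\big)=(1+\theta)\big(\alpha-\lambda(1-\lambda)s_1\big)\ge(1+\theta)\alpha-\theta,$$
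a contradiction.

Thus one of $T_2$ and $T_3$ has cost per vertex at most $\sigma\big(1+\theta+O(\eta/\alpha)\big)L/k$. Letting $\eta\to0$ and $\sigma\to\rho^*$ proves the theorem. ∎

The last proof uses the scheme of Archer et al. [1], in which the growth process selects the terminals and a Steiner tree algorithm connects them.

*Proof of Theorem 3.* For the upper bound, let $O$ be a rooted tree of cost at most $L$ that misses at most $\epsilon n$ vertices. The cases $\epsilon=0$ and $L=0$ can be solved exactly. Otherwise run the growth process with $q_v=L/((a-1)\epsilon n)$ for every $v\ne r$.

By Lemma 1, at most $(a-1)\epsilon n$ vertices of $O$ are labeled. So $U$ misses at most $a\epsilon n$ vertices. By Lemma 2, some tree containing $U$ costs at most $L+2L/(a-1)$. A Steiner tree algorithm applied to $U$ gives the bound.

For the lower bound, take a Steiner tree instance on $n$ vertices with integer costs, rooted at a terminal. Attach $\lfloor an\rfloor+1$ leaves to every terminal by edges of cost zero. Let $n'$ be the new number of vertices, and put $\epsilon=n/n'$. Whenever $L$ is at least the Steiner optimum, the approximator returns a tree of cost at most $bL$ that misses at most $an$ vertices. Such a tree contains every terminal. Binary search on $L$ gives a $b$-approximation for Steiner tree. ∎

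## References

[1] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM J. Computing*, 40:309–332, 2011.

[2] S. Arora and G. Karakostas. A $2+\epsilon$ approximation algorithm for the $k$-MST problem. *Mathematical Programming*, 107:491–504, 2006.

[3] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the $k$-MST problem. In *Proceedings of the 28th Annual ACM Symposium on Theory of Computing*, 1996.

[4] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406:207–214, 2008.

[5] F. Chudak, T. Roughgarden, and D. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100:411–421, 2004.

[6] J. Feigenbaum, C. Papadimitriou, and S. Shenker. Sharing the cost of multicast transmissions. *J. Computer and System Sciences*, 63:21–41, 2001.

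[7] N. Garg. A 3-approximation for the minimum tree spanning $k$ vertices. In *Proceedings of the 37th Annual IEEE Symposium on Foundations of Computer Science*, 1996.

[8] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In *Proceedings of the 37th Annual ACM Symposium on Theory of Computing*, 2005.

[9] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

[10] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Computing*, 24:296–317, 1995.

[11] B. Hermans, R. Leus, and J. Matuschke. Exact and approximation algorithms for the expanding search problem. arXiv:1911.08959, 2019.

[12] D. Karger, R. Motwani, and G. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18:82–98, 1997.

[13] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica*, 59:489–509, 2011.

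[14] H. C. Lau, T. H. Ngo, and B. N. Nguyen. Finding a length-constrained maximum-sum or maximum-density subtree and its application to logistics. *Discrete Optimization*, 3:385–391, 2006.

[15] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[16] R. Ravi, R. Sundaram, M. V. Marathe, D. J. Rosenkrantz, and S. S. Ravi. Spanning trees short or small. *SIAM J. Discrete Mathematics*, 9:178–200, 1996.
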